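# The Capacity Region of the Gaussian Two-Way Relay Channel with an Oblivious Relay and No Direct Links, above a Finite Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian two-way relay channel in which the users employ i.i.d. Gaussian codebooks without adaptation and the relay does not know these codebooks. Otherwise the relay may do anything, so the capacity region of this model limits every form of compress-forward with such codebooks, with or without binning. For channels without direct links and with arbitrary nonzero relay gains, we determine the whole region exactly at every power above a finite threshold that depends on the gains. On an explicit set of channels no threshold is needed. The optimal relay quantizes its signal and forwards the quantization error after a rotation chosen by the quantization index. The converse rests on a dimension-free rigidity inequality that holds for all relay maps. With direct links, we prove that noisy network coding is optimal whenever the user with the stronger downlink prefers the coarser quantization. Without direct links, this condition is also necessary for the optimality of Gaussian noisy network coding.

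## I. Introduction

In the two-way relay channel (TWRC), two users exchange messages through a common relay. The compress-forward scheme of Cover and El Gamal [1] was carried over to this channel by Rankov and Wittneben [2]. Lim, Kim, El Gamal and Chung [3] enlarged its rate region by noisy network coding. Zhong and Vu [4] showed that dropping Wyner-Ziv binning and decoding jointly recovers part of this gain, and sometimes all of it, with one block of delay.

All three schemes offer a single quantization level to two users who generally want different ones. Hybrid digital-analog relaying, due to Minero, Lim and Kim [5], can improve on them. These comparisons leave open how well *any* such relay can serve two unequal users.

The schemes above share one feature: the relay never uses the users' codebooks. Sanderovich, Shamai, Steinberg and Kramer [6] formalized this restriction, now called oblivious relaying. The capacity results in [6]–[9] concern relays that forward over finite-capacity out-of-band links.

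Here the relay must instead broadcast over a Gaussian channel to receivers with different side information. This resembles Wyner-Ziv coding over broadcast channels, studied by Nayak, Tuncel and Gündüz [10] and by Gao and Tuncel [11]. They found cases in which both receivers attain their point-to-point bounds. The closest converse technique is the entropy power argument of Reznic, Feder and Zamir [12]. In our problem it leaves a gap of order $1/P$. The gap occurs for every asymmetric reciprocal channel without direct links.

Our main result, Theorem 4, closes this gap exactly once $P$ exceeds a finite threshold. It assumes i.i.d. Gaussian codebooks, no adaptation and no direct links. The new ingredient is the differential inequality of Theorem 3. Its proof shows that if a user's posterior on the relay's observation is nearly Gaussian, then the relay map is locally close to a scaled rotation, up to one further error term that the argument absorbs. The error is *linear* in the departure from Gaussianity. This linearity gives an exact region rather than an asymptotic one. The threshold involves a large absolute constant, which we do not estimate.

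Section II gives the model. Section III treats channels with direct links, and Section IV those without. Section V proves the differential inequality, and Section VI concludes.

## II. Channel Models

### A. Gaussian TWRC Model

The full-duplex channel is
$$
\begin{aligned}
Y_1&=g_{12}X_2+g_{1r}X_r+Z_1,\\
Y_2&=g_{21}X_1+g_{2r}X_r+Z_2,\\
Y_r&=g_{r1}X_1+g_{r2}X_2+Z_r,
\end{aligned}
$$
with independent $\mathcal N(0,1)$ noises. The four gains involving the relay are nonzero. The direct, uplink and downlink signal-to-noise ratios of the two messages are
$$
(d_1,\gamma_1,t_1)=P\,(g_{21}^2,\,g_{r1}^2,\,g_{2r}^2),\qquad
(d_2,\gamma_2,t_2)=P\,(g_{12}^2,\,g_{r2}^2,\,g_{1r}^2).
$$
Logarithms are natural, and $C(x)=\frac12\log(1+x)$.

### B. Oblivious Relay Model

In a code of length $n$, user $k$ has $\lceil e^{nR_k}\rceil$ codewords with i.i.d. $\mathcal N(0,P)$ entries. It sends the codeword indexed by its uniform message. The two codebooks are independent and are known to both users. The users neither adapt to their past outputs nor vary their powers.

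The relay sends $X_{r,i}=f_i(Y_r^{i-1},\Omega)$, where $\Omega$ is private randomness, subject to $\sum_i\mathbb E X_{r,i}^2\le nP$. The maps $f_i$ are arbitrary and known to the users. Neither they nor $\Omega$ depend on the codebooks.

The error probability is averaged over the codebooks. The *oblivious capacity region* $\mathcal C$ is the closure of the set of achievable rate pairs.

Averaged over the codebooks, $X_1^n$ and $X_2^n$ are independent and i.i.d. Gaussian. Fano's inequality therefore gives
$$
R_1\le \tfrac1n I(X_1^n;Y_2^n|X_2^n)+o(1),\qquad
R_2\le \tfrac1n I(X_2^n;Y_1^n|X_1^n)+o(1). \tag{1}
$$

## III. Two-Way Relay Channel with Direct Links

For $\rho\ge0$ let
$$
F_k(\rho)=\min\Big\{C\Big(d_k+\frac{\gamma_k\rho}{1+\rho}\Big),\ C(d_k+t_k)-C(\rho)\Big\}.
$$
This function increases up to $\rho_k^*=t_k/(1+d_k+\gamma_k)$ and then decreases. Noisy network coding with Gaussian quantization noise of variance $1/\rho$ is oblivious, and it achieves $R_k\le F_k(\rho)$ for $k=1,2$ [3], [4]. Let $\mathcal R_{\rm NNC}$ be the union of these sets over $\rho\ge0$.

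**Theorem 1.** *If $(t_1-t_2)(\rho_1^*-\rho_2^*)\le0$, then $\mathcal C=\mathcal R_{\rm NNC}$.*

*Proof.* Define $\rho_1$ by $nC(\rho_1)=I(X_r^n;Y_2^n|X_1^n,X_2^n)$, and define $\rho_2$ symmetrically. Since $X_{r,i}$ is independent of $X_{1,i}$, the maximum entropy bound gives
$$
\tfrac1nI(X_1^n;Y_2^n|X_2^n)\le C(d_1+t_1)-C(\rho_1).
$$

Next put $\tilde Y_i=Y_{r,i}-g_{r2}X_{2,i}$, $\;Y_i^0=Y_{2,i}-g_{2r}X_{r,i}$, and
$$
\hat Y_i=(\Omega,X_2^n,X_1^{n\setminus i},\tilde Y^{i-1},Y_2^{n\setminus i}),
$$
where $n\setminus i$ omits coordinate $i$. Then $\hat Y_i$ determines $X_{r,i}$, and $\hat Y_i-\tilde Y_i-(X_{1,i},Y_i^0)$ is a Markov chain. Let $u_i=I(X_{1,i};\hat Y_i|Y_i^0)$ and $v_i=I(\tilde Y_i;\hat Y_i|X_{1,i},Y_i^0)$. The chain rule gives
$$
I(X_1^n;Y_2^n|X_2^n)\le nC(d_1)+\sum_iu_i,\qquad
nC(\rho_1)\ge I(\tilde Y^n;Y_2^n|X_1^n,X_2^n,\Omega)=\sum_iv_i.
$$

The variable $X_{1,i}$ is a linear function of $(\tilde Y_i,Y_i^0)$ plus Gaussian noise independent of $(\tilde Y_i,Y_i^0,\hat Y_i)$. With $\gamma'=\gamma_1/(1+d_1)$, the conditional entropy power inequality, used as in [6], yields
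$$
(1+\gamma')e^{-2u_i}\ge \gamma'e^{-2(u_i+v_i)}+1.
$$
Thus $u_i\le C(\gamma'(1-e^{-2v_i}))$, which is concave and increasing in $v_i$. By Jensen's inequality and (1), $R_1\le F_1(\rho_1)+o(1)$. Likewise $R_2\le F_2(\rho_2)+o(1)$.

Label the users so that $t_1\ge t_2$ and $\rho_1^*\le\rho_2^*$. Data processing gives $\rho_1\ge\rho_2$. Hence the segment joining $\rho_1$ to $\rho_1^*$ meets the segment joining $\rho_2$ to $\rho_2^*$. A common point $\rho$ satisfies $F_k(\rho)\ge F_k(\rho_k)$ for both $k$. ∎

*Remark 1.* By [4], compress-forward without binning attains $\mathcal R_{\rm NNC}$ if $\rho_2^*\le t_1/(1+d_1)$ and $\rho_1^*\le t_2/(1+d_2)$. If the condition of Theorem 1 also holds, that scheme is optimal among all oblivious relays.

## IV. Two-Way Relay Channel without Direct Links

From now on $g_{12}=g_{21}=0$, and the users are labeled so that $t_1\ge t_2$. Put
$$
s_0=\gamma_1+\gamma_2,\qquad s_1=\frac{\gamma_2}{1+\gamma_1},\qquad s_2=\frac{\gamma_1}{1+\gamma_2},\qquad \kappa=\frac{1+t_1}{1+t_2}.
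$$
In the variable $J=1+(1+s_0)\rho$, the function $F_k$ becomes
$$
\varphi_k(J)=\frac12\log\frac{(1+s_0)\big(\min\{J,J_k^*\}+s_k\big)}{(1+s_k)(J+s_0)},\qquad J_k^*=1+(1+s_k)t_k .
$$
It increases on $[1,J_k^*]$ and then decreases. Let $\mathcal R$ be the set of nonnegative pairs with
$$
R_k\le[\varphi_k(c+at_k)]^+,\quad k=1,2,\qquad\text{for some } c\ge1,\ 0\le a\le c. \tag{2}
$$
The choice $a=0$ gives the rates of noisy network coding. For $a>0$, the user with the stronger downlink sees a finer effective quantization.

### A. Relay Maps

For random vectors or matrices with $n$ rows, write
$$
\langle A,B\rangle=\tfrac1n\mathbb E\operatorname{tr}(A^{\mathsf T}B),\qquad \|A\|^2=\langle A,A\rangle,\qquad \tau(A)=\tfrac1n\mathbb E\operatorname{tr}A .
$$
A *relay map* is a conditional law of $U\in\mathbb R^n$ given $S\sim\mathcal N(0,I_n)$, with $\|U\|\le1$. For independent standard Gaussian vectors $Z_0,Z$, define
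$$
T=\sqrt s\,S+Z_0,\qquad V=\sqrt t\,U+Z,\qquad W=(T,V),
$$
$$
\Phi(s,t)=\exp\big(\tfrac2nI(S,U;W)\big),\qquad j(s,t)=\Phi(s,t)-s.
$$
Let $\hat S,\hat U$ be the conditional means given $W$, and let $\Sigma_{SS},\Sigma_{SU},\Sigma_{UU}$ be the conditional covariance blocks. Put $D=\tau(\Sigma_{SS})$ and $E=\tau(\Sigma_{UU})$.

For $s,t>0$, the derivative formulas for Gaussian channels [13], [14] read
$$
\begin{gathered}
\partial_s\Phi=\Phi D,\qquad \partial_t\Phi=\Phi E,\\
\partial_sD=-\|\Sigma_{SS}\|^2,\qquad \partial_tE=-\|\Sigma_{UU}\|^2,\qquad \partial_tD=-\|\Sigma_{SU}\|^2 .
\end{gathered}\tag{3}
$$
The estimation errors are multiples of $Z_0-\mathbb E[Z_0|W]$ and $Z-\mathbb E[Z|W]$, so they have moments of all orders. For any observation $W^\dagger$, the maximum entropy bound gives
$$
\tau\big(\log\operatorname{Cov}(S|W^\dagger)\big)\ge-\tfrac2nI(S,U;W^\dagger). \tag{4}
$$

Thus $\Phi D\ge1$. Linear estimation gives $D\le1/(1+s)$ and $E\le1/(1+t)$. Together with (3) and the Cauchy–Schwarz inequality, these imply:

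- $j$ is nondecreasing and concave in each variable;
- $1=j(s,0)\le j(s,t)\le1+(1+s)t$;
- $\Phi(s,t)/(1+s)$ is nonincreasing in $s$.

The concavity is a form of Costa's inequality [15].

Any oblivious relay defines a relay map through $S=Y_r^n/\sqrt{1+s_0}$ and $U=X_r^n/\sqrt P$. As side information about $S$, the sequence $X_2^n$ is equivalent to $T$ at $s=s_1$. Similarly $X_1^n$ corresponds to $s_2$, and the pair corresponds to $s_0$. Since
$$
I(X_1^n;Y_2^n|X_2^n)=I(U;Y_2^n|X_2^n)-I(U;Y_2^n|X_1^n,X_2^n),
$$
the two normalized mutual informations in (1) equal $\Psi(s_k,t_k)$, where
$$
\Psi(s,t)=\frac12\log\frac{(1+s_0)\,\Phi(s,t)}{(1+s)\,\Phi(s_0,t)}. \tag{5}
$$

Conversely, the relay can apply any fixed relay map to each block of $n$ symbols and send the result in the next block. This creates a memoryless channel between blocks. Random coding over many blocks then achieves $R_k=\Psi(s_k,t_k)$ for both $k$.

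### B. Achievable Rate Region

The scheme below belongs to the family of hybrid codes without binning [5], [16], [17]. It adds to them a rotation that depends on the index. The quantizer is a likelihood encoder [18].

**Theorem 2.** *For every $P$, $\mathcal R\subseteq\mathcal C$.*

*Proof.* Fix $(c,a)$ as in (2), and fix finitely many pairs $s,t>0$ satisfying
$$
c+s+at\le(1+s)(1+t). \tag{6}
$$
We first construct relay maps with $D(s,t)\le(c+s+at)^{-1}+o(1)$ at all these pairs.

Moving $(c,a)$ slightly toward $(1,0)$, we may assume that $a<c$ and that (6) is strict. Choose $p\in(a/c,1)$ and $\hat R$ such that, at every pair,
$$
\frac12\log c<\hat R<\frac12\log\frac{c(1+s)(1+pt)}{c+s+at}. \tag{7}
$$

*1) Codebook generation.* Draw $\lceil e^{n\hat R}\rceil$ independent triples $(m_l,b_l,\Theta_l)$ with independent components. Here $m_l\sim\mathcal N(0,(1-1/c)I)$, $\;b_l\sim\mathcal N(0,(p-a/c)I)$, and $\Theta_l$ is a uniformly distributed orthogonal matrix.

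*2) Encoding.* Consider the auxiliary law in which $l$ is uniform and $S\sim\mathcal N(m_l,I/c)$ given $l$. The relay draws $l$ from its posterior given $S$ under this law, and forms
$$
U=b_l+\sqrt a\,\Theta_l(S-m_l).
$$
It sends $0$ instead if $|U|^2>n$.

*3) Decoding.* A receiver decodes $l$ from $W$. It then forms the linear estimate of $S$ that is optimal under the auxiliary law given $l$.

*4) Error analysis.* Since $\hat R>\frac12\log c$, the soft covering lemma [18] shows that the expected total variation distance between the true and auxiliary laws of $S$ tends to zero. We may therefore work under the auxiliary law. There $|U|^2/n\to p<1$ in probability, so the truncation can be ignored.

Given the transmitted triple, $W$ is Gaussian with covariance determinant $(1+(s+at)/c)^n$. Averaged over the triple, the law of $W$ is invariant under separate rotations of $T$ and $V$. Its density is therefore the joint density of $(|T|,|V|)$ divided by the areas of the two spheres.

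By the divergence theorem, the density of $|w+Z|$ at radius $x$ is at most $n/x+\sqrt n$, for every $w$. Also $|T|^2/n\to1+s$ and $|V|^2/n\to1+pt$. Hence, with probability tending to one, the normalized information density between the triple and $W$ is at least the right side of (7) minus $o(1)$. Threshold decoding therefore recovers $l$.

The squared error per coordinate then tends to $(c+s+at)^{-1}$ in probability. Projecting the estimate onto the ball of radius $2\sqrt n$ turns this into convergence in mean. Some fixed codebook works for all the pairs.

*5) Rates.* Put $J=c+at$. Concavity gives $\Phi(s_0,t)\le\Phi(s,t)\,(1+(s_0-s)D(s,t))$. So for $s\le s_0$ satisfying (6),
$$
\Psi(s,t)\ge\frac12\log\frac{(1+s_0)(J+s)}{(1+s)(J+s_0)}-o(1). \tag{8}
$$
Let $t=t_k$. If $J\le J_k^*$, take $s=s_k$; then (8) gives $\varphi_k(J)$. Otherwise define $s>s_k$ by $J=1+(1+s)t_k$. If $s\ge s_0$, then $\varphi_k(J)\le0$. If $s<s_0$, then $\Psi(s_k,t_k)\ge\Psi(s,t_k)$, and (8) again gives $\varphi_k(J)$. ∎

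### C. Capacity Region

The converse needs the following inequality, which is proved in Section V.

**Theorem 3.** *There is an absolute constant $K\ge4$ such that every relay map, of any length, satisfies*
$$
(1+t)\,\partial_tj-j\le K s\,\partial_sj \tag{9}
$$
*at every point with $s>0$, $t\ge2$ and $\Phi(s,t)\ge Ks$.*

**Theorem 4.** *Consider the oblivious relay model of Section II without direct links, with $t_1\ge t_2$.*

*(a) If $J_1^*\le\kappa J_2^*$, then $\mathcal C=\mathcal R$.*

*(b) With $K$ as in Theorem 3, $\mathcal C=\mathcal R$ also holds whenever*
$$
t_2\ge2\quad\text{and}\quad Ks_1\kappa^K\le\min\{s_0,t_2\}. \tag{10}
$$
*In particular, for any four nonzero relay gains there is a finite $P_0$ such that $\mathcal C=\mathcal R$ for all $P\ge P_0$.*

*(c) For every $P$, if $(R_1,R_2)\in\mathcal C$, then $\big([R_1-C(1/t_2)+C(1/t_1)]^+,\,R_2\big)\in\mathcal R$.*

*Proof.* For a relay map, put $x_k=j(s_k,t_k)$ and $y_k=j(s_0,t_k)$. Then $1\le x_k\le\min\{y_k,J_k^*\}$, so (5) gives
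$$
\Psi(s_k,t_k)\le\min\{\varphi_k(x_k),\varphi_k(y_k)\}\le\varphi_k(J_k^*). \tag{11}
$$

(a) If $J_1^*\le J_2^*$, apply Theorem 1. If $J_2^*<J_1^*\le\kappa J_2^*$, solve $c+at_k=J_k^*$ for $k=1,2$. The assumption gives $0<a\le c$, and then $c\ge J_2^*/(1+t_2)\ge1$. So $\mathcal R$ contains the whole rectangle allowed by (11).

(b) We may assume $J_1^*>\kappa J_2^*$. We claim that
$$
\frac{x_1}{1+t_1}\le\max\Big\{1,\frac{y_2}{1+t_2}\Big\}. \tag{12}
$$
For $t\in[t_2,t_1]$ define
$$
s(t)=s_1\Big(\frac{1+t_1}{1+t}\Big)^K,\qquad q(t)=\frac{j(s(t),t)}{1+t}.
$$
Wherever $q(t)>1$, condition (10) gives $\Phi(s(t),t)>1+t\ge Ks(t)$. At such points Theorem 3 gives
$$
q'(t)=\frac{(1+t)\partial_tj-j-Ks\,\partial_sj}{(1+t)^2}\le0.
$$
Thus $q(t_1)>1$ implies $q(t_2)\ge q(t_1)$. Since $s(t_2)\le s_0$, we also have $q(t_2)\le y_2/(1+t_2)$. This proves (12).

Now choose
$$
a=c=\min\Big\{\frac{J_1^*}{1+t_1},\ \frac{\max\{J_2^*,y_2\}}{1+t_2}\Big\}\ge1. \tag{13}
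$$
Then $x_1\le c(1+t_1)\le J_1^*$ and $J_2^*\le c(1+t_2)\le\max\{J_2^*,y_2\}$. By (11) and the shape of $\varphi_k$, we obtain $\Psi(s_k,t_k)\le\varphi_k(c+at_k)$ for both $k$. Since $\mathcal R$ is closed, (1) gives $\mathcal C\subseteq\mathcal R$.

For fixed gains, $s_1$ and $\kappa$ stay bounded as $P$ grows, while $s_0$ and $t_2$ are proportional to $P$. So (10) holds for all large $P$.

(c) Again we may assume $J_1^*>\kappa J_2^*$. Concavity in $t$ gives $x_1\le y_1\le y_2t_1/t_2$. With the choice (13), the bound on $R_2$ is unchanged, and
$$
\frac{x_1}{c(1+t_1)}\le\frac{t_1}{\kappa t_2}.
$$
For $J\le J'$ we have $\varphi_1(J')-\varphi_1(J)\le\frac12\log(J'/J)$. The loss in $R_1$ is therefore at most $\frac12\log\frac{t_1}{\kappa t_2}=C(1/t_2)-C(1/t_1)$. ∎

*Remark 2.* The condition $J_1^*>\kappa J_2^*$ is the same as $s_1t_1/(1+t_1)>s_2t_2/(1+t_2)$. It holds for every reciprocal channel ($g_{rk}=g_{kr}$) with $t_1>t_2$. Under this condition and (10), the Pareto boundary of $\mathcal C$ is the curve
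$$
R_1=\frac12\log\frac{c(1+\gamma_1)(1+t_1)+\gamma_2}{c(1+t_1)+\gamma_1+\gamma_2},\qquad
R_2=\frac12\log\frac{(1+\gamma_1+\gamma_2)(1+t_2)}{c(1+t_2)+\gamma_1+\gamma_2},
$$
for $J_2^*/(1+t_2)\le c\le J_1^*/(1+t_1)$.

### D. Comparison with Noisy Network Coding

**Corollary 1.** *Without direct links, and at every power, $\mathcal C=\mathcal R_{\rm NNC}$ if and only if $(t_1-t_2)(\rho_1^*-\rho_2^*)\le0$.*

*Proof.* Sufficiency is Theorem 1. If the condition fails, then $\kappa>1$ and $J_1^*>J_2^*$. At $R_2=\varphi_2(J_2^*)$, the region $\mathcal R_{\rm NNC}$ allows only $R_1\le\varphi_1(J_2^*)$. Theorem 2 achieves the strictly larger rate $\varphi_1(\min\{J_1^*,\kappa J_2^*\})$. ∎

*Remark 3.* Wherever Theorem 1 or Theorem 4 determines $\mathcal C$, the region is attained without Wyner-Ziv binning.

### E. Numerical Results

We take two configurations from [4] with $P=20$, remove the direct links and relabel the users. Rates are in bits.

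For $g_{r1}=g_{2r}=2$ and $g_{r2}=g_{1r}=0.5$, Theorem 4(a) shows that $\mathcal C$ is the rectangle with corner $(2.674,\,0.855)$. At the largest $R_2$, Gaussian noisy network coding reaches $R_1=2.612$.

For the reciprocal channel $g_{r1}=g_{1r}=0.5$, $g_{r2}=g_{2r}=2$, the largest $R_2$ is $1.249$. There Theorem 2 gives $R_1=0.898$, against $0.184$ for Gaussian noisy network coding. Condition (10) fails at this power, and Theorem 4(c) bounds the remaining gap by $0.123$ bit.

## V. Proof of the Differential Inequality

Let $\mathcal X=(S,U,T)$. Given $\mathcal X$, every function of $W$ is a function of the standard Gaussian vector $Z$, whatever the relay map is.

We use three standard facts about the orthogonal Hermite expansion $f=\sum_kf_k(Z)$ by degree [19]:

- $f_1=\mathbb E[\nabla f]\,Z$;
- $\mathbb E|\nabla f|^2=\sum_kk\,\mathbb E|f_k|^2$;
- $\mathbb E[f_k(\varrho Z+\sqrt{1-\varrho^2}Z')\,|\,Z]=\varrho^kf_k(Z)$ for an independent copy $Z'$.

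Differentiating the posterior gives $\nabla_V\hat S=\sqrt t\,\Sigma_{SU}$, $\;\nabla_V\hat U=\sqrt t\,\Sigma_{UU}$ and $\nabla_T\hat U=\sqrt s\,\Sigma_{SU}^{\mathsf T}$.

Let $\xi$ be the part of $\hat S$ of degree at least two in $Z$, given $\mathcal X$. Define
$$
\mu=tE\le1,\qquad \lambda=\log(\Phi D)\ge0,\qquad \chi=t\,\|\hat U-\mathbb E[\hat U|\mathcal X]\|^2-\mu^2 .
$$
The quantity $\lambda$ bounds the distance of the posterior of $S$ from an isotropic Gaussian. Since $\langle Z,\sqrt t\,\hat U\rangle=\mu$, the quantity $\chi$ is the squared distance from $\sqrt t\,\hat U$ to the space of vectors $f(\mathcal X)+bZ$ with $b$ a constant. In particular $\chi\ge0$.

We also use the following consequence of $(\sqrt x-1)^2\le x-1-\log x$. For a random positive definite matrix $A$,
$$
\tau(A)=1,\quad\tau(\log A)\ge-\lambda\quad\Longrightarrow\quad\|A^{1/2}-I\|^2\le\lambda. \tag{14}
$$

### A. Posterior Resampling

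A sample from the posterior has the same joint law with $W$ as the true signal. In statistical physics this is called the Nishimori identity.

**Lemma 1.** *For $s,t>0$,*
$$
\tau\Big(\log\frac{\mathbb E[\Sigma_{SS}|\mathcal X]+\operatorname{Cov}(\hat S|\mathcal X)}{D}\Big)\ge\log(1+\mu)-\chi-\lambda, \tag{15}
$$
$$
t\,\partial_t\lambda\le2(\chi+\lambda)-\|\xi\|^2/D. \tag{16}
$$

*Proof.* Draw $(S',U')$ from the posterior given $W$, conditionally independently of $\mathcal X$. Then
$$
I(S',U';\mathcal X)=I(S,U;W)-I(S',U';Z|\mathcal X).
$$
The vector $\sqrt t\,(U'-\mathbb E[U'|\mathcal X])$ has squared norm $\mu+\mu^2+\chi$, and its inner product with $Z$ is $\mu$. Use it to estimate $Z$ linearly. Since $Z$ is standard Gaussian given $\mathcal X$,
$$
\tfrac2nI(S',U';Z|\mathcal X)\ge\log\Big(1+\frac{\mu^2}{\mu+\chi}\Big)\ge\log(1+\mu)-\chi .
$$
(The final bound is trivial if $\mu=0$.) The numerator in (15) is $\operatorname{Cov}(S'|\mathcal X)$, so (4) gives (15).

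Let $v=\|\hat S-\mathbb E[\hat S|\mathcal X]\|^2/D$. Jensen's inequality in (15) gives $v\ge\mu-2(\chi+\lambda)$. The Hermite expansion gives $t\|\Sigma_{SU}\|^2\ge Dv+\|\xi\|^2$. By (3), $t\,\partial_t\lambda=\mu-t\|\Sigma_{SU}\|^2/D$, and (16) follows. ∎

### B. Rigidity

**Lemma 2.** *There is an absolute constant $K_0\ge1$ such that, whenever $s,t>0$ and $\mu\ge1/2$,*
$$
\big\|\mathbb E[\Sigma_{SU}|S,U]\big\|^2\ge DE\,\big(1-K_0(\lambda+\chi)\big).
$$

The idea is as follows. If the linear correlation between $S$ and $U$ falls short, then (15) forces $\xi$ to be large. We show that $\xi$ then stays large when $t$ is increased a little. By (16), this would drive $\lambda$ below zero.

*Proof.* Put $\eta=\lambda+\chi$. We may assume $\eta\le1$. Throughout, $O(\cdot)$ hides only absolute constants. Rescale $S$ by $D^{-1/2}$ and $U$ by $\sqrt t$, so that $D=1$, $E=\mu$ and $V=U+Z$.

*1) Averaged covariances.* Let $A,M,Q$ be the conditional expectations of $\Sigma_{SS},\Sigma_{SU},\Sigma_{UU}$ given $\mathcal X$. They are the blocks of a positive semidefinite matrix. Hence
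$$
M=A^{1/2}\Lambda Q^{1/2}
$$
for a contraction $\Lambda=\Lambda(\mathcal X)$. Define
$$
\omega=1-\|\Lambda\|^2,\qquad \delta=\eta+\sqrt{\eta\omega}.
$$
Steps 1–6 show that $\omega=O(\eta)$.

Put $\alpha=A^{1/2}-I$ and $\beta=Q^{1/2}-\sqrt\mu\,I$. By (4), concavity of the log-determinant and (14), $\|\alpha\|^2\le\lambda$. The degree-one part of $\hat U$ is $QZ$, so $\|Q-\mu I\|^2\le\chi$ and $\|\beta\|^2\le2\chi$.

From $\tau(A)=1$ and $\tau(Q)=\mu$ we get $\tau(\alpha)=-\|\alpha\|^2/2$ and $\tau(\beta)=-\|\beta\|^2/(2\sqrt\mu)$. Both $\|I-\Lambda\Lambda^{\mathsf T}\|^2$ and $\|I-\Lambda^{\mathsf T}\Lambda\|^2$ are at most $\omega$. Expanding and using Cauchy–Schwarz gives
$$
\langle\Lambda,M\rangle=\sqrt\mu\,(1-\omega)+O(\delta), \tag{17}
$$
$$
\tau(\Lambda Q\Lambda^{\mathsf T})=\mu(1-\omega)+O(\delta),\qquad
\|\Lambda Q\Lambda^{\mathsf T}-\mu I\|\le\sqrt\chi+\sqrt\omega. \tag{18}
$$
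Also $\tau(\Lambda Q\Lambda^{\mathsf T})\le\mu$.

*2) The higher-degree part is large.* The matrix in (15) is $\Xi=A+MM^{\mathsf T}+\operatorname{Cov}(\xi|\mathcal X)$. Let $A_0$ be $A$ with its eigenvalues above $1$ replaced by $1$, and let $G=A_0A^{-1}\preceq I$.

Apply $\log x\le x-1$ to $G^{1/2}\Xi G^{1/2}/(1+\mu)$. Since $-\tau(\log G)\le\tau(A-A_0)=1-\tau(A_0)$, we get
$$
\tau(\log\Xi)\le\log(1+\mu)-\tau(A_0)+\frac{\tau(G\Xi)}{1+\mu}.
$$
By (18) and $\|I-A_0\|\le2\|\alpha\|$,
$$
\tau(G\Xi)\le\tau(A_0)+\langle A_0,\Lambda Q\Lambda^{\mathsf T}\rangle+\|\xi\|^2
=(1+\mu)\tau(A_0)-\mu\omega+\|\xi\|^2+O(\delta).
$$
Comparison with (15) yields
$$
\|\xi\|^2\ge\mu\omega-O(\delta). \tag{19}
$$

*3) An extra observation.* For $0<h\le1$, add the observation $V'=\sqrt h\,U+Z'$ with independent standard Gaussian noise. The pair $(V,V')$ is equivalent to one observation at $1+h$ times the signal-to-noise ratio, with noise $Z_h=(Z+\sqrt hZ')/\sqrt{1+h}$. A subscript $h$ denotes the corresponding quantities, in the present units. Put
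$$
\theta=\frac1{1+h\mu},\qquad \Delta_h=\int_0^h\Big(\frac{\mu}{1+u\mu}-E_u\Big)du .
$$
The integrand is nonnegative by linear estimation. By (3),
$$
D_h=\theta e^{\lambda_h+\Delta_h-\lambda}\ge\theta(1+\lambda_h+\Delta_h-\lambda). \tag{20}
$$

Let $\nu=\sqrt h(U-\hat U)+Z'$ be the innovation. Linear regression conditional on $W$ gives
$$
\hat S_h=\hat S+\sqrt h\,B\nu+\varepsilon,\qquad B=\Sigma_{SU}(I+h\Sigma_{UU})^{-1},\qquad \mathbb E[\varepsilon\nu^{\mathsf T}|W]=0. \tag{21}
$$

Draw $\mathcal X'$ from the posterior of $\mathcal X$ given $W$, conditionally independently of $(\mathcal X,Z')$. Put $N=\theta\sqrt\mu\,\Lambda(\mathcal X)$ and $N'=\theta\sqrt\mu\,\Lambda(\mathcal X')$. The pairs $(W,\mathcal X)$ and $(W,\mathcal X')$ have the same law. Hence, by (17),
$$
\begin{aligned}
\|S-\hat S-\sqrt h\,N'\nu\|^2&=1-2h\langle N,M\rangle+h\|N\|^2+h^2\tau(NQN^{\mathsf T})\\
&\le\theta+h\mu\omega+O(\delta).
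\end{aligned}
$$
The vector on the left is the orthogonal sum of $S-\hat S_h$, $\;\varepsilon$ and $\sqrt h(B-N')\nu$. Using (20) and $\|B-N'\|=\|B-N\|$, we obtain
$$
\theta(\lambda_h+\Delta_h)+\|\varepsilon\|^2+h\|B-N\|^2+h^2\|(B-N')(U-\hat U)\|^2\le h\mu\omega+O(\delta). \tag{22}
$$

*4) The higher-degree part persists.* By (17),
$$
\|N'(U-\hat U)-\theta\mu(S-\hat S)\|^2=\theta^2\big(\mu\,\tau(\Lambda Q\Lambda^{\mathsf T})-2\mu^{3/2}\langle\Lambda,M\rangle+\mu^2\big)=O(\omega+\delta).
$$
Since $h\theta\mu=1-\theta$, (21) and (22) give
$$
\hat S_h=\theta\hat S+(1-\theta)S+\sqrt h\,BZ'+\zeta,\qquad \|\zeta\|^2=O(h\omega+\delta).
$$
Take the conditional expectation given $(\mathcal X,Z)$, and keep the part of degree at least two in $Z$. The terms in $S$ and $BZ'$ disappear, and the left side has norm at most $\|\xi_h\|$. With (19), this shows
$$
\|\xi_h\|\ge\sqrt{\mu\omega}-O\big(\sqrt{h\omega+\delta}\big). \tag{23}
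$$

Now fix $h<1/2$, a small absolute constant to be chosen in Step 6. Suppose, for a contradiction, that $\omega>0$ and $\delta\le h^2\omega$. Then (22) and (23) give, for all $0<u\le h$,
$$
\lambda_u=O(h\omega),\qquad \|\xi_u\|^2\ge\mu\omega-O(\sqrt h\,\omega). \tag{24}
$$

*5) The quantity $\Delta_h$ is small.* Project (21) onto the orthogonal complement of the span of two families: all functions of $(\mathcal X,Z)$, and all vectors $H(\mathcal X)Z'$ with $H$ a matrix.

By the Hermite expansion, the projected left side has squared norm at least
$$
\big(1-(1+h)^{-2}\big)\|\xi_h\|^2\ge2h(1-2h)\|\xi_h\|^2 .
$$
The projected right side has norm at most $\sqrt h\|B-N\|+\|\varepsilon\|$. Therefore
$$
h(1-2h)\|\xi_h\|^2\le h\|B-N\|^2+\|\varepsilon\|^2 .
$$
Insert this and (24) into (22). The terms $h\mu\omega$ cancel, leaving
$$
\Delta_h=O(h^{3/2}\omega). \tag{25}
$$

*6) The contradiction.* For $u\le h$, consider the estimate
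$$
\hat U+\frac{\mu}{1+u\mu}\big(u(U-\hat U)+\sqrt u\,Z'\big)
$$
of $U$. Its mean squared error is $\mu/(1+u\mu)$, so its squared distance from $\hat U_u$ is $\mu/(1+u\mu)-E_u$. It also lies within $\sqrt\chi$ of a vector of the form $f(\mathcal X)+bZ_u$. Thus
$$
\chi_u\le4\Big(\chi+\frac\mu{1+u\mu}-E_u\Big),\qquad \int_0^h\chi_u\,du\le4h\chi+4\Delta_h .
$$
Since $D_u\le1$, inequality (16) gives $(1+u)\,\partial_u\lambda_u\le2(\chi_u+\lambda_u)-\|\xi_u\|^2$. Integrate over $[0,h]$, using (24), (25) and $\eta\le h^2\omega$:
$$
0\le\lambda_h\le-\tfrac12h\mu\omega+O(h^{3/2}\omega).
$$
As $\mu\ge1/2$, this is impossible for a sufficiently small absolute $h$. Hence $\omega=0$ or $h^2\omega<\eta+\sqrt{\eta\omega}$. In both cases
$$
\omega=O(\eta),\qquad\delta=O(\eta). \tag{26}
$$

*7) Removing the dependence on $T$.* Let $\Theta=\Theta(W)$ be an orthogonal polar factor of $\Sigma_{SU}$. It maximizes the trace pairing with $\Sigma_{SU}$ over all contractions. So
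$$
\langle\Theta,\Sigma_{SU}\rangle\ge\langle\Lambda,M\rangle\ge\sqrt\mu-O(\eta),
$$
that is,
$$
\big\|\Theta^{\mathsf T}(S-\hat S)-(U-\hat U)/\sqrt\mu\big\|^2=O(\eta). \tag{27}
$$

Let $\tilde W$ be a conditionally independent copy of $W$ given $(S,U)$. Put $\tilde\Theta=\Theta(\tilde W)$, $\;\Sigma^+=\operatorname{Cov}(S|W,\tilde W)$ and $D^+=\tau(\Sigma^+)$. Subtracting the two versions of (27) shows that $(\Theta-\tilde\Theta)^{\mathsf T}S$ is within $O(\sqrt\eta)$ of a function of $(W,\tilde W)$. Hence
$$
\|(\Theta-\tilde\Theta)^{\mathsf T}(\Sigma^+)^{1/2}\|^2=O(\eta). \tag{28}
$$

The pair $(W,\tilde W)$ is equivalent to one observation at $(2s,2t)$. Concavity gives $\Phi(2s,2t)\le4\Phi(s,t)$, so $D^+\ge e^{-\lambda}/4$. Because $\lambda=\log\partial_s\Phi$ is nonincreasing in $s$, (22) with $h=1$ gives
$$
\lambda(2s,2t)\le\lambda(s,2t)=O(\eta).
$$
By (4) and (14), $\|(\Sigma^+/D^+)^{1/2}-I\|^2=O(\eta)$. The matrix $\Theta-\tilde\Theta$ has operator norm at most $2$, so (28) yields $\|\Theta-\tilde\Theta\|^2=O(\eta)$. Applying (14) to $\Sigma_{SS}$ then gives
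$$
\|(\Theta-\tilde\Theta)^{\mathsf T}\Sigma_{SS}^{1/2}\|^2=O(\eta). \tag{29}
$$

Finally, draw $(S',U')$ from the posterior given $W$, conditionally independently of $\tilde W$. By (27) and (29),
$$
2-\frac2{\sqrt\mu}\langle\tilde\Theta,\Sigma_{SU}\rangle=\big\|\tilde\Theta^{\mathsf T}(S'-\hat S)-(U'-\hat U)/\sqrt\mu\big\|^2=O(\eta).
$$
Since $W$ and $\tilde W$ are independent given $(S,U)$, and $\|\tilde\Theta\|=1$,
$$
\big\|\mathbb E[\Sigma_{SU}|S,U]\big\|\ge\langle\tilde\Theta,\Sigma_{SU}\rangle\ge\sqrt\mu\,(1-O(\eta)).
$$
Undoing the rescaling proves the lemma. ∎

### C. Proof of Theorem 3

Take $K=\max\{4,2K_0\}$ and write $L=\Phi D=1+\partial_sj$. The left side of (9) is
$$
\Phi\big((1+t)E-1\big)+s,
$$
which is at most $s$. This proves (9) when $L\ge2$.

If $\mu<1/2$, then $(1+t)E\le3/4$ because $t\ge2$. The left side is then at most $s-\Phi/4\le0$.

It remains to treat $L<2$ and $\mu\ge1/2$. In this case $K_0sD=K_0sL/\Phi\le1$. Decompose the error orthogonally:
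$$
E=\big\|U-\mathbb E[\hat U|S,U]\big\|^2+\big\|\mathbb E[\hat U|S,U]-\mathbb E[\hat U|\mathcal X]\big\|^2+\big\|\mathbb E[\hat U|\mathcal X]-\hat U\big\|^2 .
$$
The first vector has inner product $E$ with $U$. By the power constraint, the first term is at least $E^2$. The second term is at least its degree-one part in $Z_0$, which is $s\|\mathbb E[\Sigma_{SU}|S,U]\|^2$. The third term equals $tE^2+\chi/t$.

Dividing by $E$ and using Lemma 2, we get
$$
1\ge(1+t)E+sD\big(1-K_0\lambda-K_0\chi\big)+\chi/\mu\ge(1+t)E+sD(1-K_0\lambda).
$$
The left side of (9) is therefore at most
$$
s-sL+K_0sL\log L\le2K_0s(L-1)\le Ks\,\partial_sj . \qquad∎
$$

## VI. Conclusion

For i.i.d. Gaussian codebooks without adaptation, we have determined the oblivious capacity region of the Gaussian TWRC without direct links. The result holds for all nonzero relay gains once the power exceeds a finite threshold, and at any power for which $J_1^*\le\kappa J_2^*$. In these cases an optimal relay needs no binning, and it serves unequal users by forwarding a rotated quantization error. With direct links, noisy network coding is optimal when the stronger downlink belongs to the user who prefers the coarser quantization.

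Two cases remain open. The first is $J_1^*>\kappa J_2^*$ when (10) fails, where the bounds differ by at most $C(1/t_2)-C(1/t_1)$. The second is the channel with direct links outside the condition of Theorem 1.
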